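# Overrelaxed Mean Shift with a Compactly Supported Kernel Can Cluster Consistently Where Conventional Mean Shift Freezes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how the step size of the mean shift (MS) algorithm affects its ability to recover the clusters of the sampled density. We consider $n$ independent samples from a positive $C^2$ density on $\mathbb R^d$, $d\ge2$, that vanishes at infinity, a compactly supported kernel, and a bandwidth $h=n^{-\alpha}$. For $1/(d+2)<\alpha<1/d$, the density estimate is consistent but its gradient is dominated by noise. We prove that in this range, for sufficiently smooth kernels such as the biweight kernel, the conventional algorithm travels only a distance of order $h$. In contrast, we give a deterministic rule of large step sizes with which the iteration follows the gradient flow of the true density, up to a prescribed stopping time, for every $0<\alpha<1/d$. No step sizes achieve this for $\alpha\ge1/d$. For $1/(d+2)<\alpha<(d+2)/(d^2+2d+4)$, a constant overrelaxation factor suffices. In the noise-dominated range we also show that the path generated by the rule converges to a diffusion when the factor is proportional to $nh^d$.

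**Index Terms**—Mode clustering, mean shift algorithm, overrelaxation, consistency, spurious modes, diffusion limit

## 1 INTRODUCTION

The mean shift (MS) algorithm [1], [2], [3] repeatedly moves a point to a weighted average of the nearby samples. Its main use is mode clustering, whose target is the partition into basins of attraction of the gradient flow of the underlying probability density function (PDF) [4]. Each MS step is a gradient ascent step on a kernel density estimate (KDE). The customary step size comes from a fixed-point equation, and not from any consideration of clustering.

Yamasaki and Tanaka [5] examined the significance of this step size by multiplying it by a factor $\epsilon_t$. For kernels with convex profiles they showed that the KDE does not decrease when $\epsilon_t\le2$. They also proved convergence for analytic kernels, and later, with $\epsilon_t=1$, for kernels including the biweight kernel [6]. They proposed overrelaxation with a factor in $(1,2)$ as an acceleration technique, but cautioned that it may harm clustering. Their criterion is *properness*: the iteration should reach the same point as the gradient flow. In one dimension with a Gaussian kernel, the conventional step is proper, whereas longer steps can jump over modes.

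Those results compare the iteration with the gradient flow of the KDE. The statistical question is whether it follows the gradient flow of the PDF. The known affirmative answers [7], [8] require at least that the gradient of the KDE be consistent. With $n$ samples in $\mathbb R^d$ and bandwidth $h$, this needs $nh^{d+2}\to\infty$, a condition that already appears in [1]. Pointwise consistency of the KDE itself needs only that $N:=nh^d$ diverge. Between these two thresholds, the MS vector is almost entirely noise.

In this paper we show that the stronger requirement can be removed by changing only the step sizes. We assume $d\ge2$, a positive $C^2$ PDF vanishing at infinity, a compactly supported kernel, and $h=n^{-\alpha}$. Table 1 summarizes the results.

**TABLE 1.** Main results by bandwidth and step size, where $N=nh^d$ and $\Lambda=\min\{N,h^{-2}\}$.

| Bandwidth exponent | Step sizes | Behavior | Result |
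|---|---|---|---|
| $\frac1{d+2}<\alpha<\frac1d$ | all $o(\sqrt N)$, regular kernel | moves only $O_P(h)$ | Theorem 1 |
| $0<\alpha<\frac1d$ | guarded, base $\Lambda^a$, $\frac12<a<1$ | gradient flow of the PDF | Theorem 2 |
| $\frac1{d+2}<\alpha<\frac1d$ | guarded, base $\theta N$ | diffusion | Theorem 3 |
| $\frac1{d+2}<\alpha<\frac{d+2}{d^2+2d+4}$ | constant $\theta N^a$, $a\le1$ close to 1 | as in Theorems 2 and 3 | Theorem 4 |
| $\alpha\ge\frac1d$ | arbitrary | stuck with nonvanishing probability | Proposition 1 |

A *guarded* iteration uses a constant base factor, and lengthens a step when needed to keep away from places already visited. It is deterministic given the samples, moves only in the direction of the MS vector, and never evaluates the KDE. Between the two thresholds, the guard modifies a vanishing fraction of the steps. In the range of the fourth row it modifies none, with probability tending to one, so that the result holds for the overrelaxed iteration of [5] with a large factor. Thus strong overrelaxation can turn an inconsistent clustering method into a consistent one.

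The mechanism is that a step much longer than $h$ lands among samples not yet used, so that the errors of successive steps average out. The closest earlier idea known to us is due to Kong and Tao [9], who showed that gradient descent with a large learning rate behaves stochastically on objectives with a prescribed small-scale oscillation. Here the oscillation is sampling noise, and we must follow a drift that is smaller than this noise by a power of $n$, over polynomially many steps. Revealing a random environment along a trajectory, and modifying the trajectory to prevent self-intersections, are techniques from kinetic theory [10], [11]. Our guard is symmetric under reversal of the MS vector, and this keeps its bias below the drift. Methods that compare density values, such as Quick Shift [12], also avoid gradient estimation, but they do not move along MS vectors.

Section 2 defines the algorithms. Section 3 analyzes the KDE, the MS function, and the resulting sequences. Section 4 applies the results to mode clustering, and Section 5 concludes. The Appendix states three standard tools.

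## 2 MEAN SHIFT ALGORITHM AND ITS OVERRELAXED VARIANTS

### 2.1 Mean Shift Algorithm

The following assumption is in force throughout.

**Assumption 1.** The dimension satisfies $d\ge2$. The samples $x_1,\dots,x_n$ are drawn independently from a PDF $p$ that is positive, is of class $C^2$, and tends to zero at infinity. The bandwidth is $h=n^{-\alpha}$ with $\alpha>0$. The kernel is $K(x)=k(\|x\|^2/2)$ with $\int K=1$, where the profile $k$ is nonincreasing, Lipschitz, and zero on $[1/2,\infty)$.

Let $G(x)=-k'(\|x\|^2/2)$, in a version that is bounded, nonnegative, radial, and zero for $\|x\|\ge1$. Assumption 1 covers the Epanechnikov, biweight, and triweight kernels, as well as truncated Gaussian weights $G$.

We call $K$ *regular* if $k$ is of class $C^3$ on $[0,1/2]$ and $k'(1/2)=0$. The biweight and triweight kernels are regular. Regularity is needed only for the negative result.

The KDE and the MS function are

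$$\hat p(y)=\frac1N\sum_{i=1}^nK\Big(\frac{y-x_i}h\Big),\qquad m(y)=\frac{\sum_i(x_i-y)\,G((x_i-y)/h)}{\sum_iG((x_i-y)/h)},$$

with $m(y)=0$ when the denominator vanishes. The value $m(y)$ depends only on the samples in the *window* at $y$, the open ball of radius $h$ centered at $y$. As in [5], we consider mode estimate sequences

$$y_{t+1}=y_t+\epsilon_t\,m(y_t),\qquad\epsilon_t>0,\tag{1}$$

and write $M(\cdot)$ for the piecewise-linear path with $M(t)=y_t$. The conventional algorithm has $\epsilon_t=1$. The initial point $y_0$ is fixed until Section 4.

Put $f=\log p$ and

$$c_1=\frac{\int G(u)u_1^2\,du}{\int G},\qquad c_2=\frac{\int G(u)^2u_1^2\,du}{(\int G)^2},\qquad b=c_1\nabla f .$$

Let $Y$ solve

$$Y'(\tau)=b(Y(\tau)),\qquad Y(0)=y_0.\tag{2}$$

It stays in the compact set $\{p\ge p(y_0)\}$ and is a reparametrization of the gradient flow of $p$. Adapting the terminology of [5], we call its limit, when it exists, the *proper stationary point of $p$* starting from $y_0$.

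Below, $c$ and $C$ denote positive constants that are independent of $n$ and $t$ and may change from line to line. Inequalities are asserted for large $n$. An event is *negligible* if its probability is $O(n^{-j})$ for every $j$.

### 2.2 Overrelaxed Variants

*Constant overrelaxation* is the iteration (1) with $\epsilon_t=\epsilon$ for all $t$. We also use the following modification.

**Definition 1 (Guarded overrelaxation).** Given a base factor $\epsilon$, let $\epsilon_t$ be the smallest $e\ge\epsilon$ such that both $y_t+e\,m(y_t)$ and $y_t-e\,m(y_t)$ are at distance at least $2h$ from each of $y_0,\dots,y_t$. If $m(y_t)=0$, let $\epsilon_t=\epsilon$. We say that the guard *acts* at step $t$ if $\epsilon_t>\epsilon$.

The forward test makes the next window disjoint from all earlier ones. The backward test makes $\epsilon_t$ an even function of $m(y_t)$.

For $0<\alpha<1/d$ we use the factors

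$$\epsilon=\theta\Lambda^a,\qquad\Lambda=\min\{N,h^{-2}\},\qquad\theta>0,\quad\tfrac12<a\le1,\tag{3}$$

and the scales

$$\sigma=\frac{\epsilon h}{\sqrt\Lambda},\qquad\kappa=\frac\sigma h,\qquad\beta=h\sqrt\Lambda .$$

It will turn out that $\sigma$ is the typical length of a step, and that a fraction of order $\beta$ of the step is signal. Note that

$$\sigma\beta=\epsilon h^2,\qquad\sigma/\beta=\epsilon/\Lambda,$$

and that $\kappa$ grows like a positive power of $n$. If $\alpha\le1/(d+2)$, then $\beta=1$. If $\alpha>1/(d+2)$, then $\Lambda=N$, and $\beta=\sqrt{nh^{d+2}}$ is a negative power of $n$.

## 3 PROPERTIES AND CONSISTENCY OF THE OVERRELAXED MEAN SHIFT ALGORITHM

### 3.1 Properties of the Kernel Density Estimate

We first record a limit that no choice of step sizes can overcome.

**Proposition 1.** If $\alpha\ge1/d$, then with probability bounded away from zero, every sequence (1) starting from $y_0$ is constant. If $\alpha>1/d$, this probability tends to one.

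*Proof:* The window at $y_0$ has probability $O(h^d)$, so it is empty with probability at least $e^{-CN}$. In that case $m(y_0)=0$. ∎

For $1/(d+2)<\alpha<1/d$, we examine the KDE at the scale of the bandwidth through

$$Z(u)=\sqrt N\,\big(\hat p(y_0+hu)-\mathbb E\hat p(y_0)\big).$$

By a *cube* we mean a closed unit cube with integer vertices. We write $Q^+$ for the set of points within distance one of a cube $Q$.

**Definition 2 (Steep cube).** Given $0<\eta\le1\le A$, a cube $Q$ is *steep* if $|Z|\le A$ on $Q^+$, the gradient $\nabla Z$ is $A$-Lipschitz on $Q^+$, and $\|\nabla Z\|\ge2\eta$ on $\partial Q$.

**Lemma 1.** Assume that $K$ is regular and $1/(d+2)<\alpha<1/d$. For every $\delta>0$ there are $A$ and $\eta$ such that every fixed cube $Q$ satisfies $\limsup_n\mathbb P(Q\text{ is not steep})\le\delta$.

*Proof:* Since $\mathbb E\hat p$ is the convolution of $p$ with the rescaled kernel, $\mathbb EZ$ and its first two derivatives are $O(\sqrt N h)=o(1)$ on bounded sets.

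Let $F$ be $K$, $G$, or a first or second partial derivative of $K$. It is bounded, Lipschitz in the open unit ball, and zero outside. Consider the functions $x\mapsto F(u-(x-y_0)/h)$ with $u\in Q^+$. They have an envelope of $L^2(p)$-norm $O(h^{d/2})$. For $0<s\le1$, a grid of mesh $s^2$ in $Q^+$ covers them by $O(s^{-2d})$ brackets of size $O(sh^{d/2})$. With $u_i=(x_i-y_0)/h$, Lemma 5 in the Appendix gives

$$\mathbb E\sup_{u\in Q^+}\Big|N^{-1/2}\sum_i\big(F(u-u_i)-\mathbb EF(u-u_i)\big)\Big|\le C,\tag{4}$$

where $C$ does not depend on $Q$ once $n$ is large. As $\nabla K$ is Lipschitz, a bound on the second derivatives of $Z$ bounds the Lipschitz constant of $\nabla Z$. Hence, for large $A$, the first two conditions of steepness hold with probability at least $1-\delta/2$.

Take an $\eta$-net of $\partial Q$ with $O(\eta^{1-d})$ points. If only the third condition fails, then $\|\nabla Z\|\le(2+A)\eta$ at a point of the net. By the central limit theorem, $\nabla Z(u)$ converges for each $u$ to a centered normal vector with nonsingular covariance $p(y_0)\int\nabla K\nabla K^\top$. The probability of such a failure is therefore at most $C\eta^{1-d}((2+A)\eta)^d+o(1)$. It remains to take $\eta$ small. ∎

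### 3.2 Properties of the Mean Shift Function

We next describe the MS function in a window whose samples have not been used. Its mean can be smaller than its fluctuation by a large power of $N$, so a normal approximation would not be accurate enough. We use the reflection symmetry of the window instead.

**Lemma 2.** Let $0<\alpha<1/d$, and let $y$ lie in a fixed compact set. Suppose that the number $\nu$ of samples in the window at $y$ is binomial with mean $(1+O(n^{-c}))\,n\int_{\|x-y\|<h}p(x)\,dx$. Suppose that, given $\nu$, these samples are independent with density proportional to $p$ on the window. Then $\xi=\sqrt\Lambda\,m(y)/h$ has the following properties, uniformly in $y$.

(a) $\mathbb E\xi=\beta\,(b(y)+O(n^{-c}))$ and $\mathbb E\|\xi\|^4=O(1)$.

(b) For a constant $C_0$, the *exceptional event* that $\xi=0$, $\|\xi\|>\log n$, or $\nu>C_0N$ is negligible.

(c) $\|\mathbb EF(\xi)\|\le C\beta$ for every odd measurable function $F$ with $\|F\|\le1$.

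If $\alpha>1/(d+2)$, then also:

(d) $\mathbb E\,\xi\xi^\top=(c_2/p(y))\,I+o(1)$.

(e) $\mathbb P(\|\xi-z\|\le\rho)\le C\max\{\rho,N^{-1/2}\}^d$ for all $z$ and $\rho>0$.

*Proof:* Write the samples in the window as $y+hu_i$, $i=1,\dots,\nu$. Let $v_i$ be the one of $\pm u_i$ with positive first coordinate, and write $u_i=s_iv_i$. Given $\nu$ and the $v_i$, the signs $s_i$ are independent, with means

$$\mu_i=\frac{p(y+hv_i)-p(y-hv_i)}{p(y+hv_i)+p(y-hv_i)}=h\,v_i\cdot\nabla f(y)+O(h^2).\tag{5}$$

Since $G$ is even, $H=\sum_iG(v_i)$ does not depend on the signs. When $H>0$,

$$\xi=\frac{\sqrt\Lambda}{H}\sum_is_i\,G(v_i)\,v_i.\tag{6}$$

Because $N$ is a positive power of $n$, the Chernoff and Hoeffding bounds show that, outside a negligible event, $cN\le\nu\le C_0N$ and

$$\frac1N\sum_i\phi(v_i)=p(y)\int\phi+O(n^{-c})\tag{7}$$

for each of the even functions $\phi(u)=G(u)$, $G(u)uu^\top$, and $G(u)^2uu^\top$. One always has $\|\xi\|\le\sqrt\Lambda$, so negligible events do not affect the asserted moments. We condition on values of $\nu$ and the $v_i$ with these properties.

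By (5)–(7), the conditional mean of $\xi$ is

$$\frac{\beta}{H}\sum_iG(v_i)v_iv_i^\top\,\nabla f(y)+O(\beta h)=\beta\,(b(y)+O(n^{-c})).$$

The centered part of (6) is a sum of $O(N)$ independent terms of size $O(N^{-1/2})$. By Hoeffding's inequality it has sub-Gaussian tails, uniformly in $n$. This proves (a) and the tail bound in (b). On $\{H>0\}$ the event $\xi=0$ has probability zero, because the directions of the $u_i$ have densities on the sphere given their lengths. This completes (b).

If the signs were fair, $F(\xi)$ would have mean zero. The Kullback–Leibler divergence of the actual signs from fair signs is at most $\sum_i\mu_i^2=O(Nh^2)$. By Pinsker's inequality, their total variation distance is $O(\min\{1,\sqrt Nh\})=O(\beta)$. This proves (c).

Now let $\alpha>1/(d+2)$, so that $\Lambda=N$ and $\beta\to0$. The conditional covariance of $\xi$ is $NH^{-2}\sum_i(1-\mu_i^2)G(v_i)^2v_iv_i^\top$, and (7) gives (d).

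For (e), we condition only on $\nu\in[cN,C_0N]$. We may assume that $\rho\le1$ and that $z'=z/\sqrt N$ has norm at most $2$. The event in (e) implies

$$\Big\|\sum_iG(u_i)(u_i-z')\Big\|\le C\rho\sqrt N.$$

The summands are independent, identically distributed, and bounded. If $u_i$ were uniform on the unit ball, their variance in a unit direction $v$ would be at least that of the odd part $G(u_i)\,v\cdot u_i$, which is a positive constant. The actual density of $u_i$ is at least half the uniform density, so the covariance is at least $cI$.

The characteristic function of a summand is consequently at most $e^{-c\|w\|^2}$ in absolute value for $\|w\|\le c$. Apply Lemma 6 with radius $R=C\max\{\rho\sqrt N,1\}$ and $C$ large. It bounds the probability by $CR^d\nu^{-d/2}$, which proves (e). ∎

### 3.3 Mode Estimate Sequences with Small Step Sizes

The following theorem covers the conventional algorithm and the whole range $\epsilon_t\le2$ of [5].

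**Theorem 1.** Assume that $K$ is regular and $1/(d+2)<\alpha<1/d$. Let $\bar\epsilon=o(\sqrt N)$. For every sufficiently large integer $R$, the following holds with probability at least $1-2^{-R}-o(1)$. Every sequence (1) with $0<\epsilon_t\le\bar\epsilon$ satisfies

$$\sup_{t\ge0}\|y_t-y_0\|_\infty\le(R+2)h.$$

The step sizes may depend arbitrarily on the samples.

*Note.* The proof uses the fact that a step gains at least a constant times its length times the norm of the gradient. This is the primary ascent condition from which convergence is derived in [5, Theorem 2]. Here it leads to confinement.

*Proof:* We use the coordinates $u=(y-y_0)/h$ and put $\Omega=[-R-2,R+2]^d$. Then (1) reads

$$u_{t+1}=u_t+\lambda_t\nabla Z(u_t),\qquad\lambda_t=\frac{\epsilon_t}{\sqrt N\,\hat q(y_t)},$$

where $\hat q(y)=N^{-1}\sum_iG((x_i-y)/h)$. By (4), $\hat q$ converges in probability to $p(y_0)\int G>0$ uniformly on $\Omega$, and the Lipschitz constant of $\nabla Z$ on $\Omega$ is bounded in probability.

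Hence, with probability tending to one, the product of $\lambda_t$ and this constant is at most $1/3$ whenever $u_t\in\Omega$. Along the step from $u_t$, within $\Omega$, the gradient then differs from $\nabla Z(u_t)$ by at most $\|\nabla Z(u_t)\|/3$. Until the path leaves $\Omega$, we therefore have

$$\frac{dZ}{d\ell}\ge\frac12\|\nabla Z\|,\tag{8}$$

where $\ell$ is arc length.

A *chain* is a sequence of $R$ distinct cubes in which the first contains the origin and consecutive cubes intersect. There are at most $2^d3^{dR}$ chains. The steepness of a cube depends only on the samples within distance $2$ of it. Every finite family of cubes has a subfamily, at least $6^{-d}$ times as large, whose members are at mutual distance at least $5$.

The samples in a fixed bounded region of $u$-space are within total variation distance $O(h^d)$ of a Poisson process. For that process, such separated cubes are steep independently. By Lemma 1, the probability that some chain has at least $R/2$ cubes that are not steep is at most

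$$2^d\,3^{dR}\,2^R\,\delta^{R/(2\cdot6^d)}+o(1).$$

We choose $\delta$, depending only on $d$, so that this is at most $2^{-R}+o(1)$. This fixes $A$ and $\eta$.

Suppose now that (8) holds, that every chain has at least $R/2$ steep cubes, and that the path leaves $\Omega$. The cubes that it meets until it first reaches the boundary of $[-R,R]^d$ contain a chain. Thus it meets at least $R/(2\cdot6^d)$ steep cubes at mutual distance at least $5$.

The path meets the boundary of each of these cubes at a point from which an arc of length at least one remains before it leaves $\Omega$. On the next arc of length $\eta/A$, one has $\|\nabla Z\|\ge\eta$ and $|Z|\le A$. By (8), $Z$ rises by at least $\eta^2/(2A)$ on this arc.

These arcs are disjoint, and $Z$ is nondecreasing along the path. The ranges of $Z$ on the arcs are therefore nonoverlapping subintervals of $[-A,A]$. This is impossible for $R>8\cdot6^dA^2/\eta^2$. ∎

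### 3.4 Mode Estimate Sequences with Large Step Sizes

We now consider guarded overrelaxation with the base factor (3), run for

$$T=\lceil S_n/(\epsilon h^2)\rceil\tag{9}$$

steps. Two settings are treated together.

*Flow setting.* Here $0<\alpha<1/d$, $1/2<a<1$, $\nabla p(y_0)\ne0$, and $1\le S_n=o(\log n)$. Let $B$ be an open ball containing $\{p\ge p(y_0)\}$, and put

$$g_n=\tfrac12\min_{0\le\tau\le S_n+1}\|\nabla f(Y(\tau))\|,\qquad U=\{y\in B:\|\nabla f(y)\|>g_n\}.$$

Differentiating $\nabla f(Y(\tau))$ shows that $\|\nabla f(Y(\tau))\|\ge e^{-C\tau}\|\nabla f(y_0)\|$. Hence $n^{-o(1)}\le g_n\le C$.

*Diffusion setting.* Here $1/(d+2)<\alpha<1/d$, $a=1$, and $S_n=S$ is fixed. Let $U=B$ be any open ball containing $y_0$, and put $g_n=1$.

In both settings, $\sigma$ decays like a power of $n$. Fix $\gamma>0$ so small that $L:=n^\gamma\le\sqrt\kappa$, and put $r=3\log n$ and $\xi_t=\sqrt\Lambda\,m(y_t)/h$. Let $t_*$ be the first $t\le T$ at which one of the following occurs, and let $t_*=T$ if there is none:

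(i) $y_t\notin U$;

(ii) more than $L$ of the points $y_0,\dots,y_t$ lie within distance $r\sigma$ of $y_t$;

(iii) $t\ge1$, and the exceptional event of Lemma 2(b) occurred in the window at $y_{t-1}$.

Let $E_t$ be the union of the windows at $y_0,\dots,y_{t-1}$. Let $\mathcal F_t$ be generated by the indices and positions of the samples in $E_t$. Then $y_0,\dots,y_t$ are $\mathcal F_t$-measurable, and $t_*$ is a stopping time. Define the truncated increment

$$D_t=\sigma^{-1}(y_{t+1}-y_t)\,\mathbf 1\{\|\xi_t\|\le\log n\}.$$

**Lemma 3.** On $\{t<t_*\}$, Lemma 2 applies to $\xi_t$ conditionally on $\mathcal F_t$, and

$$\|D_t\|\le2\log n,\qquad\mathbb E[\|D_t\|^4\mid\mathcal F_t]=O(1),\qquad\mathbb E[D_t\mid\mathcal F_t]=\beta\,(b(y_t)+O(n^{-c})).\tag{10}$$

If $\alpha>1/(d+2)$, then also

$$\mathbb E[D_tD_t^\top\mid\mathcal F_t]=(c_2/p(y_t))\,I+o(1).\tag{11}$$

These bounds are uniform in $t$ and in the history.

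*Proof:* Given $\mathcal F_t$, the samples outside $E_t$ are independent, with density proportional to $p$ on the complement of $E_t$. This follows by induction, because each step only reveals the samples in a set determined by the previous steps.

Let $t<t_*$. No earlier MS vector was zero, so the guard has made the window at $y_t$ disjoint from $E_t$. Both $\int_{E_t}p$ and the fraction of samples in $E_t$ are at most

$$CTh^d=O(S_nh^{d-2}/\epsilon)=O(n^{-c}),$$

where we used $d\ge2$. The hypotheses of Lemma 2 follow.

Write $(y_{t+1}-y_t)/\sigma=\xi_t+\zeta_t$, where $\zeta_t=(\epsilon_t/\epsilon-1)\xi_t$. Suppose that $0<\|\xi_t\|\le\log n$, and consider step lengths between $\sigma\|\xi_t\|$ and $\sigma\|\xi_t\|+9hL$. As $hL=o(\sigma)$, only iterates within distance $r\sigma$ of $y_t$ can exclude such a length. There are at most $L$ of them. Each excludes a set of lengths of measure at most $4h$ in each of the two tests. Hence

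$$\|\zeta_t\|\le8hL/\sigma\le8\kappa^{-1/2}.$$

Given $\mathcal F_t$, the vector $\zeta_t\mathbf 1\{\|\xi_t\|\le\log n\}$ is an odd function of $\xi_t$. By Lemma 2(c), its conditional mean is $O(\beta\kappa^{-1/2})$. The assertions now follow from Lemma 2(a), (b), and (d). ∎

*Remark 1.* Without the backward test, this argument would bound the mean of the correction only by $O(\kappa^{-1/2})$. For $\alpha$ near $1/d$, that is much larger than the signal $\beta$. The symmetry of the guard supplies the missing factor $\beta$.

Since $T$ is polynomial in $n$, stopping by (iii) is negligible. From now on we replace $y_{t+1}$ by $y_t+\sigma D_t$ for $t<t_*$. This can change only $y_{t_*}$, and only on a negligible event.

**Lemma 4.** Stopping by (ii) is negligible.

*Proof:* Let $W=\lceil\beta^{-2}g_n^{-4}\log^5n\rceil=\beta^{-2}n^{o(1)}$.

We first show that, outside a negligible event,

$$\|y_t-y_s\|>r\sigma\quad\text{whenever }s+W\le t\le t_*.\tag{12}$$

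In the diffusion setting, $T=O(\beta^{-2})<W$, so there is nothing to prove. In the flow setting, (10) and Taylor's formula give, for $t<t_*$,

$$\mathbb E[f(y_{t+1})-f(y_t)\mid\mathcal F_t]=\sigma\beta\big(c_1\|\nabla f(y_t)\|^2+O(n^{-c})\big)+O(\sigma^2)\ge c\sigma\beta g_n^2.$$

Here we used that $\sigma/\beta$ decays like a power of $n$.

The increments of $f(y_t)$ are $O(\sigma\log n)$. Fix $s$ and $j\ge W$. By Azuma's inequality, the probability that $s+j\le t_*$ and $f(y_{s+j})-f(y_s)\le c\sigma\beta g_n^2j/2$ is at most

$$\exp(-c\beta^2g_n^4j/\log^2n)\le\exp(-c\log^3n).$$

Since $\beta g_n^2W/r\to\infty$ and $f$ is Lipschitz on bounded sets, a union bound proves (12).

If $\beta=1$, then $W<L$, and (12) already excludes (ii). We may therefore assume that $\alpha>1/(d+2)$, so that (11) holds.

Fix $s$. For $t\ge s$, let $X_t\in\mathbb R^2$ consist of the first two coordinates of $(y_t-y_s)/\sigma$. For a fixed $q\in(0,1)$, define on $\mathbb R^2$

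$$\langle x\rangle=(r^2+\|x\|^2)^{1/2},\qquad\varphi(x)=\langle x\rangle^q.$$

The derivatives of $\varphi$ of order $j\le3$ are $O(\langle x\rangle^{q-j})$, and its Laplacian satisfies

$$\Delta\varphi(x)=q\langle x\rangle^{q-4}(2r^2+q\|x\|^2)\ge q^2\langle x\rangle^{q-2}.$$

As $\|D_t\|\le2r/3$, the quantity $\langle\cdot\rangle$ changes by at most a constant factor along a step. We expand $\varphi$ to second order and use (10) and (11). Both the remainder and the error in (11) contribute $o(\langle X_t\rangle^{q-2})$. For $s\le t<t_*$ we obtain

$$\begin{aligned}\mathbb E[\varphi(X_{t+1})-\varphi(X_t)\mid\mathcal F_t]&\ge c\langle X_t\rangle^{q-2}-C\beta\langle X_t\rangle^{q-1}\\&\ge\tfrac c2\langle X_t\rangle^{q-2}-C'\beta^{2-q},\end{aligned}\tag{13}$$

with constants depending on $q$. The second inequality follows by distinguishing whether $\beta\langle X_t\rangle\le c/(2C)$.

Call $t$ a *visit* if $s\le t<\min\{s+W,t_*\}$ and $\|X_t\|\le2r$. At a visit, $\langle X_t\rangle^{q-2}\ge1/(5r^2)$. Up to time $t_*$, one has $0\le\varphi(X_t)\le C\sigma^{-q}$. Summing (13) shows that, from any stopping time on, the conditional expected number of visits is at most

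$$V=Cr^2\big(\sigma^{-q}+W\beta^{2-q}\big).$$

For sufficiently small $q$, we have $V\le n^{\gamma/2}$.

By Markov's inequality, the conditional probability of $\lceil2V\rceil$ further visits is at most $1/2$. Applying this repeatedly, the probability of $j\lceil2V\rceil$ visits is at most $2^{-j}$. Thus the event that some $s\le T$ has at least $L-1$ visits is negligible.

Finally, suppose that (ii) occurs at $t_*$ and that (12) holds. Let $s$ be the first index with $\|y_s-y_{t_*}\|\le r\sigma$. Then $t_*<s+W$, and every $t<t_*$ with $\|y_t-y_{t_*}\|\le r\sigma$ is a visit for this $s$. There are at least $L-1$ such indices, which proves the lemma. ∎

We can now prove the main result.

**Theorem 2.** Let $0<\alpha<1/d$, $1/2<a<1$, $\nabla p(y_0)\ne0$, and $1\le S_n=o(\log n)$. Let $\{y_t\}$ be generated by guarded overrelaxation with the base factor (3), and let $T$ be given by (9). Then there is $c>0$ such that

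$$\mathbb P\Big(\max_{0\le t\le T}\|y_t-Y(t\epsilon h^2)\|\le n^{-c}\Big)\to1.$$

In particular, if $S_n\to\infty$ and the proper stationary point $y^*$ of $p$ starting from $y_0$ exists, then $y_T\to y^*$ in probability.

*Note.* Approximation of the gradient flow of $p$ is proved in [7], [8] for bandwidths at which $\nabla\hat p$ is consistent. Theorem 2 includes the entire range of Theorem 1, and by Proposition 1 its range of $\alpha$ cannot be enlarged.

*Proof:* Consider the martingale

$$J_t=\sigma\sum_{j<\min\{t,t_*\}}\big(D_j-\mathbb E[D_j\mid\mathcal F_j]\big).$$

By Doob's inequality and (10),

$$\mathbb E\max_{t\le T}\|J_t\|^2\le CT\sigma^2=O(S_n\sigma/\beta)=O(n^{-c}).$$

Put $e_t=y_t-Y(t\sigma\beta)$. From (2) and (10), for $t\le t_*$,

$$e_t=\sigma\beta\sum_{j<t}\big(b(y_j)-b(Y(j\sigma\beta))\big)+J_t+O(S_nn^{-c}).$$

The field $b$ is Lipschitz on $B$. The discrete Gronwall inequality therefore yields

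$$\max_{t\le t_*}\|e_t\|\le e^{CS_n}\Big(\max_{t\le T}\|J_t\|+O(S_nn^{-c})\Big).$$

Since $e^{CS_n}=n^{o(1)}$, the right-hand side is at most $n^{-c}$ with probability tending to one, for a smaller $c$.

On that event $y_{t_*}\in U$, because $Y$ stays in a compact subset of $B$, and $\|\nabla f(Y(\tau))\|\ge2g_n\ge n^{-o(1)}$ for $\tau\le S_n+1$. Thus (i) does not occur. Stopping by (ii) or (iii) is negligible, so $t_*=T$ with probability tending to one. ∎

The restriction $a<1$ is essential. At $a=1$, the sampling noise no longer averages out.

**Theorem 3.** Let $1/(d+2)<\alpha<1/d$, and use guarded overrelaxation with the base factor $\epsilon=\theta N$. Fix $S>0$ and an open ball $B$ containing $y_0$. Then the path $\tau\mapsto M(\tau/(\epsilon h^2))$, stopped on leaving $B$, converges in distribution in $C([0,S],\mathbb R^d)$ to the solution of

$$dX=c_1\nabla\log p(X)\,d\tau+\sqrt{\frac{\theta c_2}{p(X)}}\,d\mathcal W,\qquad X(0)=y_0,\tag{14}$$

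stopped on leaving $B$. Here $\mathcal W$ is a standard Brownian motion.

*Proof:* We have $\sigma^2=\theta\epsilon h^2$. By Lemma 3, the increments before $t_*$ are bounded by $2\sigma\log n=o(1)$. Their conditional means and second moments are

$$\epsilon h^2\big(b(y_t)+o(1)\big)\qquad\text{and}\qquad\epsilon h^2\big(\theta c_2I/p(y_t)+o(1)\big).$$

Extend the coefficients of (14) from a neighborhood of $\bar B$ to bounded Lipschitz functions on $\mathbb R^d$. After $t_*$, continue the sequence by Euler steps for the extended equation, with time step $\epsilon h^2$ and independent random signs as noise. By Lemma 7, the continued path converges to the solution of the extended equation.

The limiting diffusion is nondegenerate near $\partial B$, so it enters the exterior of $\bar B$ immediately after hitting $\partial B$. Stopping on leaving $B$ is therefore almost surely continuous at the limit, and the stopped paths converge. Stopping by (ii) or (iii) is negligible, so the stopped continued path equals the stopped original path outside a negligible event. ∎

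*Remark 2.* The generator of (14) is symmetric with respect to the measure with density $p\exp(2c_1p/(\theta c_2))$. In this sense, the ratio of the overrelaxation factor to $nh^d$ is a temperature. The Brownian motion comes entirely from the samples, since the algorithm injects no noise.

We finally show that the guard acts rarely, and identify a range in which it can be omitted.

**Theorem 4.** Let $1/(d+2)<\alpha<1/d$. Consider the first $T$ steps in the setting of Theorem 2, or those among them taken before leaving $B$ in the setting of Theorem 3. The guard acts at $o_P(T)$ of these steps. If moreover

$$(1-\alpha d)\Big(a(d+1)-\frac d2\Big)>2\alpha,\tag{15}$$

then with probability tending to one it acts at none of them. Consequently, under (15), Theorems 2 and 3 hold for the constant overrelaxation $y_{t+1}=y_t+\epsilon\,m(y_t)$.

Condition (15) holds for $a=1$ and for all $a<1$ sufficiently close to $1$, provided that

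$$\alpha<\frac{d+2}{d^2+2d+4}.$$

*Proof:* Let $t<t_*$ and $\|\xi_t\|\le\log n$. The guard acts only if $\xi_t$ or $-\xi_t$ is within $2/\kappa$ of $(y_s-y_t)/\sigma$ for one of at most $L$ indices $s\le t$. Since $\kappa=O(\sqrt N)$, Lemma 2(b) and (e) bound the conditional probability that it acts by $CL\kappa^{-d}$.

The expected number of actions before $t_*$ is thus at most $CTL\kappa^{-d}=o(T)$. Furthermore,

$$TL\kappa^{-d}=n^{\,\gamma+2\alpha-(1-\alpha d)(a(d+1)-d/2)+o(1)},$$

which tends to zero under (15) if $\gamma$ is small. By the preceding proofs, all the steps under consideration precede $t_*$ with probability tending to one.

The guarded and constant iterations coincide until the guard first acts. The last assertion follows by putting $a=1$ in (15). ∎

## 4 MODE CLUSTERING BY OVERRELAXATION

### 4.1 Proposed Technique

Theorem 2 gives a clustering procedure whose parameters do not depend on $p$. Algorithm 1 uses $a=3/4$, $\theta=1$, and $S_n=\sqrt{\log n}$.

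**Algorithm 1** Guarded overrelaxed MS for mode clustering

**Input:** Samples $x_1,\dots,x_n$, weight function $G$, bandwidth $h$

1. Set $\epsilon\leftarrow\min\{nh^d,h^{-2}\}^{3/4}$ and $T\leftarrow\lceil\sqrt{\log n}/(\epsilon h^2)\rceil$.
2. For each $i$, start from $y_0=x_i$ and perform $T$ steps of (1), with $\epsilon_t$ given by Definition 1.
3. Let $z_i$ be the last iterate obtained from $x_i$.

**Output:** Destinations $z_1,\dots,z_n$

**Corollary 1.** Let $0<\alpha<1/d$. Assume that, for almost every $x$, one has $\nabla p(x)\ne0$ and the proper stationary point $y^*(x)$ of $p$ starting from $x$ exists. Then, for every $\delta>0$, the output of Algorithm 1 satisfies

$$\frac1n\#\{i:\|z_i-y^*(x_i)\|>\delta\}\to0\quad\text{in probability}.$$

If $\alpha>1/(d+2)$, the same holds for constant overrelaxation with $\epsilon=N^a$, for any $a\in(1/2,1)$ satisfying (15).

In contrast, under the assumptions of Theorem 1, the fraction of samples whose sequences ever move farther than $\delta$ from their initial points tends to zero in probability.

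*Proof:* By symmetry, it suffices to bound the probability of the corresponding event for $i=1$. For the last assertion, we use the event that some admissible step sizes move $x_1$ farther than $\delta$.

Condition on $x_1=y_0$. We then have $n-1$ independent samples and one additional sample at $y_0$. In Lemma 1 and Theorem 1, this sample changes $Z$ and its derivatives by $O(N^{-1/2})$, and $\hat q$ by $O(N^{-1})$. In the guarded iteration, before $t_*$, it lies only in the first window, where it adds a fixed bounded term to the sums in Lemma 2. None of the estimates is affected.

Theorems 1, 2, and 4 therefore apply for almost every value of $x_1$, and dominated convergence finishes the proof. ∎

### 4.2 Comparison with the Conventional Algorithm

Suppose, in addition, that almost every point flows to one of finitely many modes. Declare two samples to be in the same cluster when their destinations are within a fixed distance $\delta$, smaller than the distances between the modes. By Corollary 1, Algorithm 1 judges all but a vanishing fraction of pairs correctly. Under the assumptions of Theorem 1, the conventional algorithm asymptotically joins just those pairs that were already within distance $\delta$.

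*Example 1.* Take $d=2$ and the biweight kernel. The conventional algorithm freezes for $1/4<\alpha<1/2$. Suitable constant overrelaxation is consistent for $1/4<\alpha<1/3$, and Algorithm 1 is consistent for all $0<\alpha<1/2$.

For instance, let $h=n^{-0.3}$. The mean of the MS vector is then smaller than its standard deviation by a factor of order $n^{-0.1}$. Every choice of step sizes bounded by $o(n^{0.2})$ leaves the samples essentially where they started. The constant factor $\epsilon=n^{0.36}$ corresponds to $a=0.9$ and satisfies (15). It brings all but a vanishing fraction of the samples close to their proper modes in $\lceil n^{0.24}\sqrt{\log n}\rceil$ steps.

## 5 CONCLUSIONS

We have shown that the step size of the MS algorithm is a statistical parameter as well as a computational one. Under Assumption 1, suitable step sizes make the iteration follow the gradient flow of the true PDF exactly when $\alpha<1/d$. For regular kernels, step sizes $o(\sqrt{nh^d})$ already fail when $\alpha>1/(d+2)$. Between these bandwidth exponents, guarded overrelaxation with base factor $(nh^d)^a$ follows the flow for $1/2<a<1$ and converges to a diffusion at $a=1$. Under (15), a constant factor gives the same limits.

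The positive results concern a prescribed number of steps. They assert neither ascent of the KDE nor convergence as $t\to\infty$ for a fixed sample set. We have not determined the behavior of constant factors of order $\sqrt{nh^d}$ or larger when (15) fails. The one-dimensional case and the untruncated Gaussian kernel also remain open.

## APPENDIX

We use the following known results.

**Lemma 5** ([13, Corollary 19.35]). Let $\mathcal G$ be a class of measurable functions with envelope $F\in L^2(p)$. Let $N_{[\,]}(s)$ be the number of brackets of $L^2(p)$-size $s$ needed to cover it. Then

$$\mathbb E\sup_{g\in\mathcal G}\Big|n^{-1/2}\sum_{i=1}^n\big(g(x_i)-\mathbb Eg(x_i)\big)\Big|\le C\int_0^{\|F\|_{L^2(p)}}\sqrt{1+\log N_{[\,]}(s)}\,ds.$$

**Lemma 6** (Esseen's inequality; see [14, Lemma 7.17]). For a random vector $X$ in $\mathbb R^d$ and $R>0$,

$$\sup_z\mathbb P(\|X-z\|\le R)\le C_dR^d\int_{\|w\|\le1/R}\big|\mathbb Ee^{\mathrm iw\cdot X}\big|\,dw.$$

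**Lemma 7** (A special case of [15, Chapter 7, Theorem 4.1]). Let $b:\mathbb R^d\to\mathbb R^d$ and $v:\mathbb R^d\to\mathbb R$ be bounded and Lipschitz, and let $\Delta_n\to0$ be positive. For each $n$, let $\{y_t\}$ be an adapted sequence starting from $y_0$. Suppose that, uniformly in $t$ and the history, its increments are $o(1)$, with conditional means $\Delta_n(b(y_t)+o(1))$ and conditional second moments $\Delta_n(v(y_t)^2I+o(1))$. Then its linear interpolation with time step $\Delta_n$ converges in distribution, on bounded time intervals, to the solution of $dX=b(X)\,d\tau+v(X)\,d\mathcal W$ with $X(0)=y_0$.

## REFERENCES

[1] K. Fukunaga and L. Hostetler, "The estimation of the gradient of a density function, with applications in pattern recognition," *IEEE Trans. Inf. Theory*, vol. 21, pp. 32–40, 1975.

[2] Y. Cheng, "Mean shift, mode seeking, and clustering," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 17, pp. 790–799, 1995.

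[3] D. Comaniciu and P. Meer, "Mean shift: A robust approach toward feature space analysis," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 24, pp. 603–619, 2002.

[4] J. E. Chacón, "A population background for nonparametric density-based clustering," *Statist. Sci.*, vol. 30, pp. 518–532, 2015.

[5] R. Yamasaki and T. Tanaka, "Properties of mean shift," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, pp. 2273–2286, 2020.

[6] R. Yamasaki and T. Tanaka, "Convergence analysis of mean shift," arXiv:2305.08463, 2023.

[7] E. Arias-Castro, D. Mason, and B. Pelletier, "On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm," *J. Mach. Learn. Res.*, vol. 17, 2016, with errata.

[8] E. Arias-Castro and W. Qiao, "Clustering by hill-climbing: Consistency results," arXiv:2202.09023, 2022.

[9] L. Kong and M. Tao, "Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function," in *Adv. Neural Inf. Process. Syst.*, 2020.

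[10] H. Kesten and G. C. Papanicolaou, "A limit theorem for stochastic acceleration," *Commun. Math. Phys.*, vol. 78, pp. 19–63, 1980.

[11] C. Lutsko and B. Tóth, "Invariance principle for the random Lorentz gas—beyond the Boltzmann–Grad limit," *Commun. Math. Phys.*, vol. 379, pp. 589–632, 2020.

[12] H. Jiang, "On the consistency of Quick Shift," in *Adv. Neural Inf. Process. Syst.*, 2017.

[13] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[14] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.

[15] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.
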